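# An Elementary Proof of Fisher Consistency for Adversarial Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Fisher consistency theorems of Fathony et al. (2018a) for the adversarial surrogate loss. When the Bayes label is unique, the proof evaluates the adversary's objective at the true distribution, and again after moving a little probability away from the Bayes label. It uses no subgradients, conjugates, or duality. Tied labels and probabilistic predictions both follow from the equality case of one inequality, which we also prove in a few lines. The original proofs for potential-based prediction assume that every label has positive probability. We weaken this assumption, show that it cannot simply be dropped, and determine exactly when consistency holds.

## 1. Introduction

In multiclass classification, the cost of a mistake often depends on which label was predicted and which was correct. Such loss metrics are hard to minimize directly, so learning algorithms replace them with convex surrogates. The replacement is justified when the surrogate is *Fisher consistent*: minimizing it under the true distribution must lead to Bayes optimal predictions. Several multiclass versions of the hinge loss fail this test (Tewari and Bartlett, 2007; Liu, 2007).

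Fathony et al. (2018a) derive a surrogate for any loss matrix from a game between a predictor and an adversary. Their main result is its Fisher consistency, established in three statements in their Section 5.1. Theorem 15 treats prediction by the largest potential when the Bayes label is unique, Theorem 16 allows ties, and Theorem 17 treats prediction by the predictor's optimal strategy. Their proofs use subdifferential calculus, and later treatments use Fenchel conjugacy. We show that neither is needed.

One point about the statements requires care. The proofs of Theorems 15 and 16 take every label to have positive conditional probability, although the statements do not say so. With no positivity assumption, Theorems 15 and 16(b) are false, as a three-label example in Section 5.3 shows. We prove them assuming positive probability only for the *Bayes* labels, which includes every case covered by the original proofs. We prove Theorems 16(a) and 17 for all distributions.

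### 1.1 Contributions of the Paper

1. A proof for a unique Bayes label that consists of two substitutions into the definition of the surrogate risk (Lemma 1 and Theorem 3).
2. A single argument for tied labels and for probabilistic prediction (Lemmas 2 and 4, Theorems 5 and 6).
3. A necessary and sufficient condition for consistency of potential-based prediction at an arbitrary distribution (Section 5.3).

None of the proofs relies on a cited result.

### 1.2 Paper Organization

Section 2 fixes notation and reviews earlier proofs. Sections 3 and 4 define the surrogate and the prediction schemes, with one lemma each. Section 5 proves the consistency theorems.

## 2. Preliminaries and Related Works

### 2.1 General Multiclass Classification

The true label lies in $\mathcal Y=[k]$ and the prediction in $\mathcal T=[l]$. The loss matrix $\mathbf L\in\mathbb R_+^{l\times k}$ has entries $\text{loss}(a,y)$. We write $\Delta^n$ for the probability simplex in $\mathbb R^n$ and $\mathbf e_i$ for its vertices. A randomized prediction $\mathbf p\in\Delta^l$ suffers $\text{loss}(\mathbf p,y)\triangleq(\mathbf L^\intercal\mathbf p)_y$. The Bayes risk of a label distribution $\mathbf q\in\Delta^k$ is

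$$
H(\mathbf q)\triangleq\min_{a\in\mathcal T}(\mathbf L\mathbf q)_a=\min_{\mathbf p\in\Delta^l}\mathbf p^\intercal\mathbf L\mathbf q .
$$

We fix an input $\mathbf x$ and let $\mathbf d\in\Delta^k$ be the true distribution $P(Y|\mathbf x)$. The set of Bayes predictions is $\mathcal Y^\diamond\triangleq\operatorname{argmin}_a(\mathbf L\mathbf d)_a$, and $\Delta^\diamond$ is the set of $\mathbf p\in\Delta^l$ supported on $\mathcal Y^\diamond$. Thus $\mathbf p^\intercal\mathbf L\mathbf d\ge H(\mathbf d)$, with equality exactly when $\mathbf p\in\Delta^\diamond$.

### 2.2 Existing Consistency Proofs

The earlier arguments known to us fall into three groups.

1. *Subgradient arguments.* Fathony et al. (2018a), extending Fathony et al. (2018b), compute the subdifferential of the surrogate risk and conclude that $\mathbf d$ is optimal for the adversary. They then analyze the adversary's first-order conditions. Ties require a second subdifferential, and probabilistic prediction requires the minimax theorem in addition.

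2. *Conjugacy arguments.* The surrogate can be built from the convex conjugate of $-H$ (Duchi et al., 2018). Finocchiaro et al. (2019) use this form to obtain consistency for a specially constructed prediction rule. Nowak-Vila et al. (2020) use Fenchel duality to exhibit one minimizer whose largest potential is Bayes optimal. To control all minimizers, they prove a comparison inequality. Their Theorem 3.3 states it for symmetric losses whose Bayes labels always have probability bounded away from zero. The content of our Lemma 1 is known from these works.

3. *Infimal convolution arguments.* Cao et al. (2025) prove a regret bound for convolutional Fenchel–Young losses. When their base negentropy is the indicator function of the simplex, their loss is the adversarial surrogate up to a term depending only on the label, and their bound implies Theorem 17. Sakaue et al. (2025, Lemma 4.3) give a label-by-label form of this relation. These results are the closest to our Lemma 2 and Theorem 6, and the idea of bounding the predictor's loss by the surrogate is already present in them. Their guarantees do not concern the largest potential.

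Our proof for a unique Bayes label replaces the first-order analysis of the first group by one finite perturbation. For the other statements we keep only the minimax inequality, and read the behavior of the potentials from its equality case.

Fei and Luo (2026) show that prediction by the largest potential can fail at zero-probability labels for a different surrogate, the structured SVM. Section 5.3 exhibits the same phenomenon for the adversarial surrogate.

## 3. Adversarial Prediction Formulation

For a vector of potentials $\mathbf f\in\mathbb R^k$, the adversarial surrogate loss is

$$
\text{AL}(\mathbf f,y)\triangleq V(\mathbf f)-f_y,
\qquad
V(\mathbf f)\triangleq\max_{\mathbf q\in\Delta^k}\min_{\mathbf p\in\Delta^l}\big\{\mathbf p^\intercal\mathbf L\mathbf q+\mathbf f^\intercal\mathbf q\big\}.
$$

Its expectation under $\mathbf d$ is

$$
R(\mathbf f)\triangleq\sum_y d_y\,\text{AL}(\mathbf f,y)=\max_{\mathbf q\in\Delta^k}\big\{H(\mathbf q)+\mathbf f^\intercal(\mathbf q-\mathbf d)\big\}. \tag{1}
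$$

Let $\mathcal F^*$ be the set of minimizers of $R$ over $\mathbb R^k$. A prediction scheme is Fisher consistent at $\mathbf d$ if it attains the Bayes risk for **every** $\mathbf f\in\mathcal F^*$. We first identify the minimum of $R$.

**Lemma 1.** *The minimum of $R$ is $H(\mathbf d)$, and $-\mathbf L^\intercal\mathbf p\in\mathcal F^*$ for every $\mathbf p\in\Delta^\diamond$.*

**Proof.** Taking $\mathbf q=\mathbf d$ in Eq. (1) gives $R(\mathbf f)\ge H(\mathbf d)$ for all $\mathbf f$. Since $H(\mathbf q)\le\mathbf p^\intercal\mathbf L\mathbf q$ for all $\mathbf q$, Eq. (1) also gives $R(-\mathbf L^\intercal\mathbf p)\le\mathbf p^\intercal\mathbf L\mathbf d=H(\mathbf d)$. ∎

The lemma also justifies working with a fixed input. If $a(\mathbf x)$ is the smallest Bayes prediction at $\mathbf x$, then $f(\mathbf x,y)=-\text{loss}(a(\mathbf x),y)$ is measurable and optimal at every $\mathbf x$. Hence a measurable potential function minimizes the overall surrogate risk if and only if it minimizes $R$ at almost every $\mathbf x$.

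## 4. Prediction Formulation

There are two ways to turn $\mathbf f$ into a prediction.

1. *Potential-based prediction.* When $\mathcal T=\mathcal Y$, predict any label in $\operatorname{argmax}_y f_y$.
2. *Probabilistic prediction.* For any $\mathcal T$, use an *optimal strategy for $\mathbf f$*, meaning any minimizer over $\mathbf p\in\Delta^l$ of
$$
\max_{\mathbf q\in\Delta^k}\big\{\mathbf p^\intercal\mathbf L\mathbf q+\mathbf f^\intercal\mathbf q\big\}=\max_y\big\{\text{loss}(\mathbf p,y)+f_y\big\}.
$$

The next lemma says that the surrogate upper-bounds the loss of the second scheme. It is the minimax theorem for this game. To keep the paper self-contained we include a proof, which is a form of the classical nearest-point argument (von Neumann and Morgenstern, 1944).

**Lemma 2.** *If $\mathbf p$ is an optimal strategy for $\mathbf f\in\mathbb R^k$, then $\text{loss}(\mathbf p,y)\le\text{AL}(\mathbf f,y)$ for all $y$.*

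**Proof.** Define the affine map $\mathbf u(\mathbf r)=\mathbf L^\intercal\mathbf r+\mathbf f-V(\mathbf f)\mathbf 1$ on $\Delta^l$. The claim is $\mathbf u(\mathbf p)\le\mathbf 0$. Since $\mathbf p$ minimizes the largest coordinate of $\mathbf u$, it suffices to find one $\mathbf r$ with $\mathbf u(\mathbf r)\le\mathbf 0$.

Let $\mathbf r$ minimize $\|[\mathbf u(\mathbf r)]_+\|_2^2$ over $\Delta^l$, where $[\cdot]_+$ is the coordinatewise positive part, and put $\mathbf w=[\mathbf u(\mathbf r)]_+$. The derivative of this objective at $\mathbf r$ toward $\mathbf e_a$ is $2\mathbf w^\intercal(\mathbf u(\mathbf e_a)-\mathbf u(\mathbf r))$, and it cannot be negative. So

$$
\mathbf w^\intercal\mathbf u(\mathbf e_a)\ge\mathbf w^\intercal\mathbf u(\mathbf r)=\|\mathbf w\|_2^2\qquad\text{for all }a\in\mathcal T .
$$

If $\mathbf w\ne\mathbf 0$, then $\mathbf q=\mathbf w/(\mathbf 1^\intercal\mathbf w)\in\Delta^k$ satisfies $(\mathbf L\mathbf q)_a+\mathbf f^\intercal\mathbf q>V(\mathbf f)$ for all $a$, contradicting the definition of $V$. Hence $\mathbf w=\mathbf 0$. ∎

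## 5. Theoretical Guarantees

Theorems 3, 5, and 6 below correspond to Theorems 15, 16, and 17 of Fathony et al. (2018a).

### 5.1 Fisher Consistency for Potential-Based Prediction

In this subsection $\mathcal T=\mathcal Y$, and the loss satisfies the original requirement

$$
\text{loss}(a,a)<\text{loss}(a,y)\qquad\text{for all }y\ne a. \tag{2}
$$

The loss need not be symmetric. We begin with a unique Bayes label, for which Lemma 2 is not needed.

**Theorem 3.** *Suppose Eq. (2) holds, $\mathcal Y^\diamond=\{a\}$, and $d_a>0$. Then $\operatorname{argmax}_y f_y=\{a\}$ for every $\mathbf f\in\mathcal F^*$.*

**Proof.** Fix $y\ne a$ and let $\mathbf q=\mathbf d+\varepsilon(\mathbf e_y-\mathbf e_a)$. For small $\varepsilon>0$, we have $\mathbf q\in\Delta^k$ because $d_a>0$, and $H(\mathbf q)=(\mathbf L\mathbf q)_a$ because $a$ is strictly better than every other label under $\mathbf d$. By Lemma 1 and Eq. (1),

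$$
H(\mathbf d)=R(\mathbf f)\ge(\mathbf L\mathbf q)_a+\mathbf f^\intercal(\mathbf q-\mathbf d)=H(\mathbf d)+\varepsilon\big[\text{loss}(a,y)-\text{loss}(a,a)+f_y-f_a\big].
$$

Therefore $f_a-f_y\ge\text{loss}(a,y)-\text{loss}(a,a)>0$. ∎

To handle ties, we observe that the bound in Lemma 2 must be tight at a minimizer.

**Lemma 4.** *Let $\mathbf L$ be any $l\times k$ loss matrix, let $\mathbf f\in\mathcal F^*$, and let $\mathbf p$ be an optimal strategy for $\mathbf f$. Then $\mathbf p\in\Delta^\diamond$, and $\text{loss}(\mathbf p,y)=\text{AL}(\mathbf f,y)$ whenever $d_y>0$.*

**Proof.** By the definition of $H$, Lemma 2, and Lemma 1,

$$
H(\mathbf d)\le\sum_y d_y\,\text{loss}(\mathbf p,y)\le\sum_y d_y\,\text{AL}(\mathbf f,y)=H(\mathbf d).
$$

Both inequalities are therefore equalities. The first gives $\mathbf p\in\Delta^\diamond$. The second holds term by term, so it is tight in each term with $d_y>0$. ∎

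When all $d_y>0$, the lemma says that $f_y+\text{loss}(\mathbf p,y)$ does not depend on $y$. This is the *loss reflective* property of Fathony et al. (2018a). Since $R$ is unchanged by adding a constant to all potentials, Lemma 1 then recovers their description $\mathcal F^*=\{c\mathbf 1-\mathbf L^\intercal\mathbf p: c\in\mathbb R,\ \mathbf p\in\Delta^\diamond\}$.

**Theorem 5.** *Suppose Eq. (2) holds.*

*(a) For each $a\in\mathcal Y^\diamond$, some $\mathbf f\in\mathcal F^*$ has $\operatorname{argmax}_y f_y=\{a\}$.*

*(b) Suppose also that $\operatorname{argmin}_y\text{loss}(\mathbf p,y)\subseteq\mathcal Y^\diamond$ for all $\mathbf p\in\Delta^\diamond$, and that $d_a>0$ for all $a\in\mathcal Y^\diamond$. Then $\operatorname{argmax}_y f_y\subseteq\mathcal Y^\diamond$ for every $\mathbf f\in\mathcal F^*$.*

**Proof.** For (a), take $f_y=-\text{loss}(a,y)$ and apply Lemma 1 and Eq. (2).

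For (b), let $z$ maximize $f_y$, let $\mathbf p$ be an optimal strategy for $\mathbf f$, and let $a$ minimize $\text{loss}(\mathbf p,\cdot)$. Lemma 4 gives $\mathbf p\in\Delta^\diamond$, so $a\in\mathcal Y^\diamond$ and $d_a>0$. Using Lemma 2, then $f_z\ge f_a$, then Lemma 4,

$$
\text{loss}(\mathbf p,z)\le\text{AL}(\mathbf f,z)\le\text{AL}(\mathbf f,a)=\text{loss}(\mathbf p,a). \tag{3}
$$

Thus $z$ also minimizes $\text{loss}(\mathbf p,\cdot)$, and so $z\in\mathcal Y^\diamond$. ∎

### 5.2 Fisher Consistency for Probabilistic Prediction

We now allow $\mathcal T\ne\mathcal Y$, as in classification with abstention, and place no condition on $\mathbf L$ or $\mathbf d$.

**Theorem 6.** *For every $\mathbf f\in\mathcal F^*$, every optimal strategy $\mathbf p$ for $\mathbf f$ attains the Bayes risk: $\mathbf p^\intercal\mathbf L\mathbf d=H(\mathbf d)$.*

**Proof.** Lemma 4 gives $\mathbf p\in\Delta^\diamond$. ∎

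In particular, predicting any maximizer of $p_a$ is also consistent. This completes the proof of the three consistency theorems.

### 5.3 Labels with Zero Probability

It remains to explain the positivity assumptions in Theorems 3 and 5(b). Suppose $d_y=0$. Lowering $f_y$ cannot increase $V(\mathbf f)$ and does not change $\mathbf f^\intercal\mathbf d$. So *a minimizer remains a minimizer when the potential of a zero-probability label is lowered*.

For example, take three labels, $\text{loss}(a,y)=(a-y)^2$, and $\mathbf d=(\tfrac12,0,\tfrac12)$. Then $\mathbf L\mathbf d=(2,1,2)$ and $\mathcal Y^\diamond=\{2\}$. Lemma 1 gives $(-1,0,-1)\in\mathcal F^*$, and hence $(-1,-2,-1)\in\mathcal F^*$. The largest potentials of the latter vector are at labels 1 and 3, and neither label is Bayes optimal.

This example satisfies the printed hypotheses of Theorems 15 and 16(b) of Fathony et al. (2018a). It also shows that the unconditional argmax consistency of this surrogate, as recalled by Nowak-Vila et al. (2022, Section 3.1), needs a positivity assumption. The next theorem decides every case.

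**Theorem 7.** *Let $\mathcal T=\mathcal Y$ and $S=\{y:d_y>0\}$. A label $z$ maximizes the potential of some $\mathbf f\in\mathcal F^*$ if and only if*

$$
\text{loss}(\mathbf p,z)\le\min_{y\in S}\text{loss}(\mathbf p,y)\qquad\text{for some }\mathbf p\in\Delta^\diamond. \tag{4}
$$

*Hence potential-based prediction is Fisher consistent at $\mathbf d$ exactly when no $z\notin\mathcal Y^\diamond$ satisfies Eq. (4).*

**Proof.** Suppose $z$ maximizes the potential of $\mathbf f\in\mathcal F^*$, and let $\mathbf p$ be an optimal strategy for $\mathbf f$. By Lemmas 2 and 4, $\mathbf p\in\Delta^\diamond$ and Eq. (3) holds for every $a\in S$. This is Eq. (4).

Conversely, let $\mathbf p$ satisfy Eq. (4). Then $\mathbf f=-\mathbf L^\intercal\mathbf p$ lies in $\mathcal F^*$ and has $f_z\ge f_y$ for all $y\in S$. Lower the potentials outside $S\cup\{z\}$ until they are below $f_z$. The result is still in $\mathcal F^*$, and $z$ maximizes it. ∎

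If $\mathcal Y^\diamond=\{a\}$ and $d_a=0$, then any minimizer $z$ of $\text{loss}(a,\cdot)$ over $S$ satisfies Eq. (4) and differs from $a$. So the assumption $d_a>0$ in Theorem 3 is necessary for every loss matrix. For two common metrics, however, no failure can occur.

**Corollary 8.** *For the zero-one loss and the absolute loss, potential-based prediction is Fisher consistent at every $\mathbf d\in\Delta^k$.*

**Proof.** For the zero-one loss, the Bayes labels are the modes of $\mathbf d$, which have positive probability. Also, $\text{loss}(\mathbf p,y)=1-p_y$ is minimized only on the support of $\mathbf p$. So Theorem 5(b) applies.

For the absolute loss, $\mathcal Y^\diamond$ is the set of integer minimizers of the convex function $\rho(t)=\sum_y d_y|t-y|$, so it is an interval $\{m,\dots,M\}$. Since

$$
2d_M=\rho(M+1)-2\rho(M)+\rho(M-1)>0,
$$

we have $M\in S$. Any $z>M$ has $\text{loss}(\mathbf p,z)>\text{loss}(\mathbf p,M)$ for all $\mathbf p\in\Delta^\diamond$, and so fails Eq. (4). The case $z<m$ is symmetric. ∎

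## 6. Conclusions

We proved Fisher consistency of the adversarial surrogate loss directly from its definition. The minimum surrogate risk equals the Bayes risk. When the Bayes label is unique and has positive probability, one small move by the adversary forces that label to have the largest potential. In general, the surrogate upper-bounds the loss of the predictor's optimal strategy, and tightness of this bound gives the remaining guarantees. The same argument shows that probabilistic prediction is always consistent, and identifies exactly when potential-based prediction is.
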